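# On The Denominators Of Box-Totally Dual Integral Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box-totally dual integral (box-TDI) polyhedra need not be integer: Chervet, Grappe, Lacroix, Pisanu, and Wolfler Calvo showed that the edge relaxation of the stable set polytope is box-TDI. We ask how fractional such polyhedra can be. Let $P=\{x\colon Ax\le b\}$ be a full-dimensional box-TDI polyhedron, where $A$ is a $0,\pm1$ matrix and $b$ is integer. We prove that $4P$ is integer, and that $2P$ is integer unless $A$ contains a specific $2\times4$ submatrix. Both constants are best possible. In particular, every box-TDI set packing or set covering polyhedron is half-integer, and covering integer programs with a $0,1$ matrix, an integer right-hand side, nonnegative costs, and a box-TDI relaxation can be approximated within a factor of two.

These bounds follow from a result relating faces of different dimensions. In a box-TDI polyhedron, if the affine hull of every face of codimension at most two contains an integer point, then the polyhedron is half-integer.

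**Keywords:** Box-TDI polyhedron · Half-integrality · Regular subspace · Set covering

## 1 Introduction

A rational system $Ax\le b$ is *totally dual integral (TDI)* if the linear programming dual of $\max\{c^\top x\colon Ax\le b\}$ has an integer optimal solution whenever $c$ is integer and the maximum is finite [8]. It is *box-TDI* if it stays TDI after arbitrary rational bounds are imposed on the variables. A *box-TDI polyhedron* is one that has a box-TDI description [7]. We refer to [17, Chapter 22] and to the survey [13] for background.

A TDI system with an integer right-hand side describes an integer polyhedron. However, a box-TDI polyhedron is often given by a system that is not TDI, and its vertices may then be fractional although all the data are integer. Chervet et al. [3] exhibited two such families: the edge relaxation of the stable set polytope of an arbitrary graph, and the edge relaxation of the edge cover dominant of an odd hole. From the first one, they deduced that integer programming over box-TDI polyhedra is NP-hard.

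Both families are half-integer, by classical arguments about graphs [1,15]. It is natural to ask whether this is an accident of these examples or a consequence of box-TDIness.

> *How large can the denominators of the vertices of a box-TDI polyhedron be, when its facets are given by integer data?*

The question needs a normalization, since rational translations and dilations preserve box-TDIness. The facets of a full-dimensional box-TDI polyhedron have $0,\pm1$ normal vectors, and we require the corresponding right-hand sides to be integer. Without box-TDIness, this bounds nothing: the polyhedron $\{x\in\mathbb R^n\colon (J-I)x\ge\mathbf 1\}$, where $J$ is the all-ones matrix, has the vertex $\frac1{n-1}\mathbf 1$.

The closest earlier results concern *totally equimodular (TE)* matrices, which are those for which $\{x\colon Ax\le b\}$ is box-TDI for every rational $b$ [4]. Chervet, Grappe, and Vallée [5] decomposed the TE matrices of full row rank into four types of bricks, and Grappe and Vallée [9] described their inverses. It follows from this work that each column of the inverse of a nonsingular $0,\pm1$ TE matrix is a $0,\pm1$ vector divided by $1$, $2$, or $4$; see [9, Theorem 2.8] and its proof. The divisor $4$ comes from a single type of brick, which Choi and Vallée [6] showed to have size four or six.

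This answers the question for TE matrices, and for vertices lying on exactly $n$ facets. At a degenerate vertex, the tight rows need not form a TE matrix. For instance, the cone
$$K=\{x\in\mathbb R^{n+1}\colon x_0\ge|x_1|+\dots+|x_n|\}$$
is box-TDI, and every $\pm1$ matrix of order $n+1$ consists, up to the signs of its rows, of facet normals of $K$. Hence box-TDIness does not restrict the bases at a vertex to have small determinants. To our knowledge, no bound independent of the dimension was known for general box-TDI polyhedra, even for set covering polyhedra.

**Contributions.** We answer the question for all box-TDI polyhedra. Suppose that the affine hull of every face of codimension at most one of a box-TDI polyhedron $P$ contains an integer point. We prove that $4P$ is integer. If the same holds up to codimension two, then $2P$ is integer. The first bound is attained, and no assumption on the faces of bounded codimension improves the second one.

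For a full-dimensional box-TDI polyhedron given by a $0,\pm1$ matrix and an integer right-hand side, the denominator four requires a specific $2\times4$ submatrix. This submatrix cannot occur in set packing or set covering problems. Consequently, when their relaxations are box-TDI, all fractional vertices are determined by odd circuits of a graph, as in the examples of [3].

We also complement the hardness result of [3]. Covering integer programs with a $0,1$ matrix, an integer right-hand side, nonnegative costs, and a box-TDI relaxation have integrality gap at most two, and can be approximated within this factor. Vertex cover is therefore a worst case among them.

Our proofs rely on the geometric characterization of box-TDI polyhedra given in [4]. They do not use the decomposition of TE matrices.

**Outline.** Section 2 gathers definitions and known results. In Section 3, we study the minimal faces of a box-TDI cone on which a given linear form fails to be integral. In Section 4, we apply this to normal cones, and derive the bounds on denominators and their consequences for packing and covering.

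## 2 Preliminaries

### 2.1 Subspaces and polyhedra

All subspaces and polyhedra are rational, and polyhedra and their faces are nonempty. Coordinates are indexed by a finite set $V$. We write $\chi^X$ for the characteristic vector of $X\subseteq V$, $\chi^v$ for $\chi^{\{v\}}$, and $\pi_U$ for the projection onto the coordinates in $U\subseteq V$.

Let $L$ be a subspace of $\mathbb R^V$. A nonzero vector of $L$ is *elementary* if its support is inclusionwise minimal among those of the nonzero vectors of $L$. A set $B\subseteq V$ is a *coordinate basis* of $L$ if $\pi_B\colon L\to\mathbb R^B$ is bijective. The subspace $L$ is *regular* if it is the row space of a totally unimodular matrix.

**Theorem 1 (Tutte [18], see also [17, Chapter 19]).** *If $L$ is regular, then so are $L^\perp$ and $\pi_U(L)$ for every $U\subseteq V$. Moreover, every elementary vector of $L$ is a multiple of a $0,\pm1$ vector.*

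Let $B$ be a coordinate basis of a regular subspace $L$. For $i\in B$, the vector of $L$ that projects onto $\chi^i$ is elementary and has an entry equal to $1$, so it is a $0,\pm1$ vector. Therefore,
$$\pi_B(L\cap\mathbb Z^V)=\mathbb Z^B.\tag{1}$$

A polyhedron $P$ is *integer* if each of its faces contains an integer point. It is *half-integer* if $2P$ is integer, and *quarter-integer* if $4P$ is. For a face $F$ of $P$, let $\operatorname{lin}(F)$ be the subspace parallel to its affine hull. The *codimension* of $F$ is $\dim(P)-\dim(F)$.

**Theorem 2 (Chervet et al. [4]).** *A polyhedron $P$ is box-TDI if and only if $\operatorname{lin}(F)$ is regular for every face $F$ of $P$. In this case, if $k$ is a positive integer such that $kP$ is integer, then $kP\cap\{x\colon\ell\le x\le u\}$ is integer or empty for all integer vectors $\ell,u$, with infinite entries allowed.*

In particular, faces of box-TDI polyhedra are box-TDI. We also use the integer version of Farkas' lemma.

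**Theorem 3 (see Schrijver [17, Corollary 4.1a]).** *A rational system $Mx=d$ has an integer solution if and only if $y^\top d$ is an integer for every rational $y$ such that $y^\top M$ is integer.*

Thus, for rational $w$, the affine space $w+L$ contains an integer point if and only if $w^\top x\in\mathbb Z$ for all $x\in L^\perp\cap\mathbb Z^V$.

### 2.2 Cones and linear forms

Throughout, cones are polyhedral and have their apex at the origin. For a face $F$ of a pointed cone, let $\Lambda(F)=\operatorname{lin}(F)\cap\mathbb Z^V$. A *ray* is a face of dimension one. By Theorems 1 and 2, each ray of a pointed box-TDI cone is spanned by a $0,\pm1$ vector, which we call its *generator*.

A vector $w\in\mathbb Q^V$ is *integral on* $F$ if $w^\top x\in\mathbb Z$ for all $x\in\Lambda(F)$. The face $F$ is *$w$-critical* if $w$ is integral on every proper face of $F$, but not on $F$. Every face on which $w$ is not integral contains a $w$-critical face.

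These notions are unaffected by changing the signs of coordinates, and by deleting redundant coordinates.

**Observation 4.** *Let $C\subseteq\mathbb R^V$ be a pointed box-TDI cone, let $w\in\mathbb Q^V$, and let $U\subseteq V$ contain a coordinate basis of $\operatorname{lin}(C)$. Then $\pi_U(C)$ is a pointed box-TDI cone, whose faces are the projections of the faces of $C$. Moreover, $\pi_U$ maps $\Lambda(F)$ bijectively onto $\Lambda(\pi_U(F))$ for every face $F$, and some $w'\in\mathbb Q^U$ satisfies $w'^\top\pi_U(x)=w^\top x$ for all $x\in\operatorname{lin}(C)$.*

*Proof.* The map $\pi_U$ is injective on $\operatorname{lin}(C)$. This gives the correspondence between faces and the existence of $w'$. The projected cone is box-TDI by Theorems 1 and 2. By (1), a vector of $\operatorname{lin}(C)$ is integer if and only if its projection is. □

When we project a cone in this way, we keep the name $w$ for $w'$.

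## 3 Critical faces of box-TDI cones

In this section, we first describe critical faces. We then show that their structure restricts the linear equations satisfied by any face containing them.

### 3.1 The blocks of a critical face

The inverse of a minimally non-totally unimodular $0,\pm1$ matrix has all its entries equal to $\pm\frac12$, a fact that goes back to Camion [2] and underlies the study of te-laces in [5]. The following lemma is a counterpart for cones that need not be simplicial.

**Lemma 5.** *Let $F$ be a $w$-critical face of dimension $k\ge2$ of a pointed box-TDI cone. There are nonzero $0,\pm1$ vectors $p_1,\dots,p_k$ with pairwise disjoint supports, and a set $\mathcal G\subseteq\{\pm1\}^k$, such that:*

1. *$F=\{\sum_i t_ip_i\colon g^\top t\ge0\text{ for all }g\in\mathcal G\}$, and each $g\in\mathcal G$ defines a facet of $F$;*
2. *for all distinct $i,j$, the product $g_ig_j$ takes both values $1$ and $-1$ as $g$ ranges over $\mathcal G$;*
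3. *$w^\top p_i\in\frac12+\mathbb Z$ for all $i$.*

*In particular, $2w$ is integral on $F$.*

*Proof.* Let $B$ be a coordinate basis of $\operatorname{lin}(F)$. For $i\in B$, let $p_i$ be the $0,\pm1$ vector of $\operatorname{lin}(F)$ projecting onto $\chi^i$, and let $\omega_i=w^\top p_i$. The vectors $p_i$ generate the lattice $\Lambda(F)$, so $\omega$ is not an integer vector.

The cone $\pi_B(F)$ is full-dimensional, pointed, and box-TDI. By Theorems 1 and 2, its facets have $0,\pm1$ inner normals. Let $\mathcal G$ be the set of these normals. It spans $\mathbb R^B$ because the cone is pointed.

Let $g\in\mathcal G$ and let $j$ be in the support of $g$. For every $i\in B$, the integer vector $\chi^i-g_ig_j\chi^j$ is orthogonal to $g$. As $w$ is integral on the facets of $F$, we obtain
$$\omega_i\equiv g_ig_j\,\omega_j\pmod 1\qquad\text{for all }i\in B.\tag{2}$$
Since $\omega$ is not integer, (2) shows that $\omega_j\notin\mathbb Z$, and that the support of $g$ is exactly $\{i\colon\omega_i\notin\mathbb Z\}$. Hence all the vectors of $\mathcal G$ have the same support. They span $\mathbb R^B$, so this support is $B$, which proves point 1.

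If $g_ig_j$ were constant over $\mathcal G$ for some $i\neq j$, then $\mathcal G$ would lie in a hyperplane. This proves point 2. By (2), we then have both $\omega_i\equiv\omega_j$ and $\omega_i\equiv-\omega_j$. Thus $2\omega_i$ is an integer while $\omega_i$ is not, which proves point 3.

It remains to show that the supports are disjoint. Suppose that $p_i$ and $p_j$, with $i\ne j$, are both nonzero at some $v\in V\setminus B$. Then $B'=(B\setminus\{i\})\cup\{v\}$ is a coordinate basis, and the vector associated with $j$ for $B'$ is $p_j+p_i$ or $p_j-p_i$. Its scalar product with $w$ is an integer. This contradicts point 3, which we have proved for every coordinate basis. □

We call the supports of $p_1,\dots,p_k$ the *blocks* of $F$. They are the supports of the elementary vectors of $\operatorname{lin}(F)$, so they depend only on $F$. Under a projection as in Observation 4, each block is replaced by its intersection with $U$, which is nonempty.

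If $k=2$, then the generators of the rays of $F$ are, up to sign, $p_1+p_2$ and $p_1-p_2$. In higher dimension, critical faces may have many facets. For example, each proper face of the cone $K$ of the introduction is spanned by vectors $\chi^0\pm\chi^i$ with distinct indices $i\geq 1$. These vectors form a totally unimodular matrix, so $K$ is box-TDI, and it is $\frac12\mathbf 1$-critical.

### 3.2 Equations meeting several blocks

The next theorem is the main step of the paper. We say that a vector *meets* a set if its support does.

**Theorem 6.** *Let $C$ be a pointed box-TDI cone, and let $w$ be integral on every face of $C$ of dimension at most two. If $F$ is a $w$-critical face of $C$, then no elementary vector of $\operatorname{lin}(C)^\perp$ meets two distinct blocks of $F$.*

*Proof.* Consider a counterexample $(C,w,F)$ with $\dim(C)$ minimum, over all ambient spaces. Every $w$-critical face of $C$ has dimension at least three, hence at least three blocks. Let $z$ be an elementary $0,\pm1$ vector of $\operatorname{lin}(C)^\perp$ meeting two blocks of $F$. Let $Z$ be its support, and fix $v_0\in Z$.

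No nonzero vector of $\operatorname{lin}(C)^\perp$ is supported on $Z\setminus\{v_0\}$, so this set extends to a coordinate basis $B$ of $\operatorname{lin}(C)$. Projecting onto $B\cup\{v_0\}$ gives a counterexample of the same dimension, in which $\operatorname{lin}(C)^\perp$ is spanned by $z$. After changing signs of coordinates, we may thus assume that
$$\operatorname{lin}(C)=\{x\in\mathbb R^V\colon z^\top x=0\},\qquad z=\chi^Z.$$
Let $W=V\setminus Z$.

*Claim 1. For every facet $G$ of $C$, the plane $\operatorname{lin}(G)^\perp$ is spanned by $z$ and a $0,\pm1$ vector $u$ whose restriction to $Z$ is $\chi^X$, for some $X\subsetneq Z$.*

This plane is regular. In a plane, a nonzero vector is elementary as soon as it vanishes at a coordinate at which some other vector of the plane does not. Choose $u\neq\mathbf 0$ in $\operatorname{lin}(G)^\perp$ with $u_{v_0}=0$. It is elementary, so we may take it to be a $0,\pm1$ vector. If $u$ took both values $1$ and $-1$ on $Z$, then $z+u$ would be elementary and have entries $1$ and $2$, contradicting Theorem 1. Replacing $u$ by $-u$ if necessary proves the claim.

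*Claim 2. Let $F'$ be a $w$-critical face of $C$ such that $z$ meets at least two blocks of $F'$. Then every element of $W$ forms a block of $F'$ by itself. There are exactly two other blocks, and both have size two.*

The restriction of $z$ to a block of $F'$ belongs to $\operatorname{lin}(F')^\perp$. For a block that $z$ meets, this restriction is not a multiple of $z$. Hence $F'\ne C$.

Let $G$ be a facet of $C$ containing $F'$, and let $u$ and $X$ be given by Claim 1. By the minimality of $\dim(C)$, no elementary vector of $\operatorname{lin}(G)^\perp$ meets two blocks of $F'$. In particular, $z$ is not elementary in this plane, so $u$ vanishes on $W$. Thus $u=\chi^X$, and both $\chi^X$ and $\chi^{Z\setminus X}$ are elementary. Each of them meets at most one block. Consequently, $Z$ meets exactly two blocks $S_1$ and $S_2$, and $u$ is constant on $S_1\cap Z$ and on $S_2\cap Z$.

The space $\operatorname{lin}(F')^\perp$ is the sum of the planes $\operatorname{lin}(G)^\perp$ over the facets $G$ containing $F'$. Therefore, each of its vectors vanishes on $W$, and is constant on $S_1\cap Z$ and on $S_2\cap Z$. The first property means that $\chi^v\in\operatorname{lin}(F')$ for all $v\in W$, so $\{v\}$ is a block. It follows that $S_1,S_2\subseteq Z$.

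For $i=1,2$, the vectors of $\operatorname{lin}(F')^\perp$ supported on $S_i$ form a space of dimension $|S_i|-1$. They are constant on $S_i$, hence $|S_i|\le2$. Finally, $S_i$ is the support of a $0,\pm1$ vector orthogonal to $z$, so $|S_i|=2$. This proves the claim.

Since $w$-critical faces have at least three blocks, Claim 2 has the following consequence, whether or not $z$ meets two of their blocks:
$$\text{every $w$-critical face of $C$ has a block contained in $W$.}\tag{3}$$

We now apply Claim 2 to $F$. Let $p_1,\dots,p_k$ and $\mathcal G$ be given by Lemma 5. After reordering,
$$p_1=\chi^a-\chi^{a'}\qquad\text{and}\qquad p_2=\chi^b-\chi^{b'}$$
for distinct $a,a',b,b'\in Z$, and $p_3,\dots,p_k$ are, up to sign, the vectors $\chi^v$ with $v\in W$. In particular, $W$ is nonempty, and by point 3 of Lemma 5,
$$w_v\in\tfrac12+\mathbb Z\qquad\text{for all }v\in W.\tag{4}$$

*Claim 3. For every $g\in\mathcal G$, we have $g_1=g_2$ if and only if $w_a-w_b\in\mathbb Z$.*

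The facet of $F$ defined by $g$ is the intersection of the facets of $C$ containing it. Hence one of these facets, say $G$, does not contain $F$. Let $u$ be given by Claim 1 for $G$. Then $u$ vanishes on that facet of $F$ but not on $F$, so there is $\mu\neq0$ such that $u^\top p_i=\mu g_i$ for all $i$. Taking $i\ge3$ shows that $\mu=\pm1$, and that
$$u_v=\pm1\qquad\text{for all }v\in W.\tag{5}$$

Let us show that $w$ is integral on $G$. Otherwise, $G$ contains a $w$-critical face $F'$. By (3), this face has a block $S\subseteq W$. Let $p$ be the corresponding $0,\pm1$ vector. We have $u^\top p=0$, so $|S|$ is even by (5). Then $w^\top p$ is an integer by (4), contradicting point 3 of Lemma 5 for $F'$.

The vector $u$ takes only the values $0$ and $1$ on $Z$, and it satisfies $u_a-u_{a'}=\mu g_1$ and $u_b-u_{b'}=\mu g_2$. Thus $g_1=g_2$ if and only if $u_a=u_b$.

- If $u_a=u_b$, then $\chi^a-\chi^b\in\Lambda(G)$, so $w_a-w_b\in\mathbb Z$.
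- If $u_a\neq u_b$, take $v\in W$. By (5), one of the vectors $\chi^a-\chi^b\pm\chi^v$ belongs to $\Lambda(G)$. By (4), we get $w_a-w_b\in\frac12+\mathbb Z$.

This proves the claim.

By Claim 3, the product $g_1g_2$ does not depend on $g\in\mathcal G$. This contradicts point 2 of Lemma 5. □

Combining Lemma 5 for $2w$ with Theorem 6 for $w$ shows that failures of integrality cannot accumulate along a chain of faces.

**Theorem 7.** *Let $C$ be a pointed box-TDI cone, and let $w$ be integral on every ray of $C$. Then:*

1. *either $2w$ is integral on $C$, or $C$ has a $w$-critical face of dimension two whose blocks both have size at least two;*
2. *$4w$ is integral on $C$.*

*Proof.* To prove point 1, suppose that $2w$ is not integral on $C$. Replacing $C$ by one of its faces, we may assume that $C$ is $2w$-critical. Its dimension is at least two. Project it onto a coordinate basis of $\operatorname{lin}(C)$, which does not increase the size of any block. Now $C$ is full-dimensional and, by Lemma 5 applied to $2w$, all its facets have $\pm1$ normals.

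Since $w$ is not integral on $C$, there is a $w$-critical face $F$, of dimension at least two. By Lemma 5, $2w$ is integral on $F$, so $F\neq C$. Let $G$ be a facet of $C$ containing $F$, and let $g$ be its $\pm1$ normal. The vector $g$ is elementary in $\operatorname{lin}(G)^\perp$ and meets every block of $F$.

By Theorem 6 applied to $G$, some face $F'$ of $G$ of dimension at most two is such that $w$ is not integral on $F'$. As $w$ is integral on the rays, $F'$ is $w$-critical and has dimension two. Each block of $F'$ is the support of a $0,\pm1$ vector orthogonal to $g$, so it has even size. This proves point 1.

For point 2, note that on each two-dimensional face, either $w$ is integral or the face is $w$-critical. In both cases, $2w$ is integral on it, by Lemma 5. Hence no two-dimensional face is $2w$-critical, and point 1 applied to $2w$ shows that $4w$ is integral on $C$. □

Theorem 7 can also be read as a statement about lattices.

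**Corollary 8.** *If $C$ is a pointed box-TDI cone and $x\in\Lambda(C)$, then $4x$ is an integer combination of the generators of the rays of $C$. If $C$ lies in the nonnegative orthant, then so is $2x$.*

*Proof.* If $4x$ is not such a combination, then Theorem 3 gives a rational vector $w$ that is integral on every ray and satisfies $4w^\top x\notin\mathbb Z$. This contradicts Theorem 7. The same argument applies to $2x$ in the nonnegative orthant. Indeed, $p_1+p_2$ and $p_1-p_2$ cannot both be nonnegative up to sign, so there is no critical face of dimension two. □

## 4 Denominators and complexity consequences

In this section, we apply Theorem 7 to the normal cones of a box-TDI polyhedron.

### 4.1 Half-integer and quarter-integer polyhedra

Let $P$ be a full-dimensional box-TDI polyhedron, let $\Phi$ be a minimal face of $P$, and let $w$ be a rational point of $\Phi$. The *normal cone* $N(Q)$ of a face $Q$ is the set of the vectors $c$ such that every point of $Q$ maximizes $c^\top x$ over $P$.

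The cone $N(\Phi)$ is pointed. Its faces are the cones $N(Q)$, where $Q$ ranges over the faces of $P$ containing $\Phi$, and $\operatorname{lin}(N(Q))=\operatorname{lin}(Q)^\perp$. In particular, $\dim(N(Q))$ is the codimension of $Q$. By Theorems 1 and 2, the cone $N(\Phi)$ is box-TDI. By Theorem 3, for every positive integer $k$,
$$\operatorname{aff}(kQ)\text{ contains an integer point}\iff kw\text{ is integral on }N(Q).\tag{6}$$

**Theorem 9.** *Let $P$ be a box-TDI polyhedron.*

1. *If the affine hull of every face of codimension at most one contains an integer point, then $P$ is quarter-integer.*
2. *If the affine hull of every face of codimension at most two contains an integer point, then $P$ is half-integer.*

*Proof.* In both cases, $\operatorname{aff}(P)$ contains an integer point. After an integer translation, we may assume that $\operatorname{aff}(P)=\operatorname{lin}(P)$. By (1), the projection onto a coordinate basis of this subspace is a bijection on integer points. It preserves box-TDIness by Theorems 1 and 2. We may therefore assume that $P$ is full-dimensional.

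Let $\Phi$ be a minimal face and let $w\in\Phi$ be rational. By (6), $w$ is integral on the rays of $N(\Phi)$, so $4w$ is integral on $N(\Phi)$ by Theorem 7. Since $\Phi$ is an affine space, (6) shows that $4\Phi$ contains an integer point.

Under the assumption of point 2, $w$ is also integral on the two-dimensional faces of $N(\Phi)$. Then $2w$ is integral on $N(\Phi)$ by Theorem 7, and $2\Phi$ contains an integer point. □

For a polytope, the least dilation factor for which the affine hulls of all the faces of a given dimension contain integer points is one of the indices introduced by McMullen [14]. Applied to dilations, Theorem 9 says that, for a box-TDI polytope of dimension at least two, the common denominator of the vertices divides twice the index in codimension two and four times the index in codimension one.

We now turn to linear systems. A matrix *contains* $\Sigma$ if one of its submatrices can be turned into
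$$\Sigma=\begin{bmatrix}1&1&1&1\\1&1&-1&-1\end{bmatrix}$$
by permuting rows and columns and multiplying some of them by $-1$.

**Theorem 10.** *Let $A$ be a $0,\pm1$ matrix and $b$ an integer vector such that $P=\{x\colon Ax\le b\}$ is full-dimensional and box-TDI. Then $P$ is quarter-integer. If $A$ does not contain $\Sigma$, then $P$ is half-integer.*

*In particular, $P$ is half-integer if each row of $A$ is nonnegative or nonpositive, and also if each row has at most three nonzero entries.*

*Proof.* The affine hull of a facet is given by an equation $a^\top x=\beta$, where $a$ is a nonzero row of $A$ and $\beta$ is an integer. Hence it contains an integer point, and $P$ is quarter-integer by Theorem 9.

Suppose that $P$ is not half-integer. By (6), there are a minimal face $\Phi$ and a rational point $w\in\Phi$ such that $w$ is integral on the rays of $N(\Phi)$, but $2w$ is not integral on $N(\Phi)$. By Theorem 7, $N(\Phi)$ has a two-dimensional $w$-critical face whose blocks have size at least two. The generators of its rays are rows of $A$, and they are equal to $p_1+p_2$ and $p_1-p_2$ up to sign. Selecting two columns in each block shows that $A$ contains $\Sigma$.

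Finally, a matrix containing $\Sigma$ has a row with at least four nonzero entries. It also has a $2\times2$ minor equal to $\pm2$, which is impossible if each row is nonnegative or nonpositive. □

By Theorem 2, the conclusions of Theorem 10 persist when $P$ is intersected with an integer box, even if the intersection is not full-dimensional. Three examples show that Theorems 9 and 10 are sharp.

*The denominator four occurs.* Consider the Hadamard matrix
$$H=\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix},$$
which is one of the bricks of [5]. Any two of its rows span a subspace with a basis of disjointly supported $0,\pm1$ vectors, and any three span the orthogonal complement of a $\pm1$ vector. Hence every set of rows spans a regular subspace, and $\{x\colon Hx\ge(1,0,0,0)^\top\}$ is box-TDI. Its vertex is $\frac14\mathbf 1$.

*No fixed codimension forces integrality.* Let $A$ be the incidence matrix of an odd hole of length $n$. The polyhedron $\{x\colon Ax\ge\mathbf 1\}$ is box-TDI [3, Theorem 15], and its vertex is $\frac12\mathbf 1$. Every proper set of rows of $A$ is totally unimodular, so the affine hull of each face of codimension less than $n$ contains an integer point.

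*Full dimension is needed in Theorem 10.* A single rational point is a box-TDI polyhedron, and $(J-I)x=\mathbf 1$ describes the point $\frac1{n-1}\mathbf 1$.

### 4.2 Packing and covering

Given a $0,1$ matrix $A$ without zero rows, its *set packing polyhedron* is $\{x\ge\mathbf 0\colon Ax\le\mathbf 1\}$ and its *set covering polyhedron* is $\{x\ge\mathbf 0\colon Ax\ge\mathbf 1\}$. When they are box-TDI, the classical description of the vertices of the edge relaxation of the stable set polytope [1,15] extends to them, whatever the number of ones per row.

**Corollary 11.** *Let $w$ be a vertex of a box-TDI set packing or set covering polyhedron. Then $w\in\{0,\frac12,1\}^V$. Moreover, let $S=\{v\colon w_v=\frac12\}$. The rows of $A$ that are tight at $w$ and meet $S$, restricted to $S$, form the edge-vertex incidence matrix of a graph on $S$ in which every connected component contains an odd circuit.*

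*Proof.* Both polyhedra are full-dimensional, so $w$ is half-integer by Theorem 10. Since $w$ is a vertex, each of its positive coordinates belongs to the support of a tight row of $A$. Hence $w\le\mathbf 1$.

A tight row that meets $S$ does so in exactly two elements, and thus defines an edge. If some component of the resulting graph were bipartite, the vector equal to $1$ and $-1$ on its two sides, and to $0$ elsewhere, would be orthogonal to all the constraints tight at $w$. This is impossible at a vertex. □

Integer programming over box-TDI polyhedra is NP-hard [3]. For covering problems, Theorem 10 shows that the usual rounding for vertex cover [10] remains valid.

**Corollary 12.** *Let $A$ be a $0,1$ matrix and $b$ an integer vector such that $P=\{x\ge\mathbf 0\colon Ax\ge b\}$ is box-TDI. Let $c\ge\mathbf 0$ be rational, and let $u$ be an integer vector, with infinite entries allowed, such that $P_u=P\cap\{x\colon x\le u\}$ is nonempty. Then one can find in polynomial time an integer point $\bar x\in P_u$ with*
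$$c^\top\bar x\le2\min\{c^\top x\colon x\in P_u\}.$$

*Proof.* The polyhedron $P$ is full-dimensional, so it is half-integer by Theorem 10. By Theorem 2, so is $P_u$. Compute an optimal vertex $w$ of $P_u$, and let $\bar x=\lceil w\rceil$. Since $A$ is nonnegative and $u$ is integer, $\bar x$ belongs to $P_u$. Since $w$ is nonnegative and half-integer, $\bar x\le2w$. □

Recognizing box-TDI polyhedra is co-NP-complete [3], but this algorithm does not have to check the assumption. If the vertex it computes is not half-integer, that vertex proves that $P$ is not box-TDI.

The factor two is tight. The linear relaxation of the vertex cover problem is box-TDI by [3, Theorems 3 and 9], and its integrality gap on the complete graph with $n$ vertices is $2-\frac2n$. Moreover, approximating vertex cover within any constant factor smaller than two is NP-hard under the Unique Games Conjecture [12], and a recent preprint [16] removes that assumption.

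## Conclusion

We have shown that a full-dimensional box-TDI polyhedron with $0,\pm1$ constraints and an integer right-hand side is quarter-integer, and that it is half-integer for packing and covering constraints. The case of the denominator one is classical for totally unimodular matrices [11], and the examples of [3] turn out to be as fractional as a box-TDI packing or covering polyhedron can be.

We leave the dual question open. If $A$ is a $0,1$ matrix and $\{x\ge\mathbf 0\colon Ax\ge b\}$ is box-TDI, does the dual program have a half-integer optimal solution for every nonnegative integer cost vector? Corollary 8, applied to the normal cones, gives half-integer multipliers on the constraints that are tight on the optimal face, but does not guarantee that they are nonnegative.
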